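# Limits of timing information in threshold-triggered stabilization of complex linear systems with disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** A doorbell tells when a visitor has arrived, but not from which direction. Likewise, the time at which a complex estimation error reaches a threshold need not reveal its phase. This paper determines when a sequence of such times is enough for stabilization. We consider a complex scalar plant with open-loop gain $A$, where $a=\operatorname{Re}A\ge0$, disturbances bounded by $M>0$, and a channel with unknown bounded delay. The sensor transmits when the error reaches a fixed radius $J$, and every reception must return the error inside this radius with a uniform margin. Within this architecture we allow all deterministic causal encoders and decoders. If $M<aJ$ and the delay is small enough, three payload bits in total suffice. If $M\ge aJ$, at least $M/(3J)$ bits per unit time are necessary even without delay, and this order is attained for small delays. As $\mu=M/(aJ)$ increases to one, the critical delay for zero payload rate is asymptotic to $(1-\mu)^2/(27a)$. For non-Hurwitz vector plants with Euclidean threshold and disturbance bound, the logarithmic norm of $A$ replaces $a$ in the condition for zero rate at small delay.

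## I. Introduction

Data-rate theorems describe how much information a controller must receive to stabilize an unstable plant [2], [3]. In event-triggered control, part of this information can travel in the transmission times, so the data payload may be much smaller than these theorems suggest.

The works [4], [5] obtain arbitrarily small payload rates when the delay is absent or small. The work [6] bounds the payload rate of a threshold rule for all delay bounds, for undisturbed plants with real eigenvalues, and exhibits a critical delay beyond which the rate must grow. The works [7], [8] use silence or waiting times as code symbols, without tying transmissions to one fixed threshold.

The closest work is that of Khojasteh, Hedayatpour, Cortés, and Franceschetti [1], whose architecture we adopt. It treats bounded disturbances and a fixed threshold, and gives necessary and sufficient rates for real scalar plants. For complex plants it gives a sufficient rate, based on quantizing the phase of the error in every packet, and leaves necessary conditions open. The work [9] adds experiments and scalar nonlinear plants.

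To our knowledge, it has not been determined whether the phase must be transmitted at all in this architecture. The disturbance keeps changing the phase, while the trigger reacts only to the modulus. We show that the answer depends on the size of the disturbance relative to the threshold.

This paper makes three contributions, all for deterministic policies in the architecture of [1]. First, for $M<aJ$ and small delay, we design a decoder that tracks the phase from the reception times, so every packet after the first is empty. We prove that the delay it tolerates is optimal as $M/(aJ)\uparrow1$, including the leading constant $1/27$. Second, for $M\ge aJ$ we give a necessary rate that holds for every delay bound and is tight up to an absolute factor for small delays. In particular, the optimal zero-delay rate jumps at $M=aJ$, which does not happen for real plants. Third, for non-Hurwitz vector plants with an ellipsoidal threshold and a symmetric convex disturbance set with nonempty interior, we characterize when zero rate is achievable at small delay.

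## II. Problem formulation

We write $\mathcal B(q,r)$ for the closed disc with center $q$ and radius $r$, and identify $\mathbb C$ with $\mathbb R^2$ when using the inner product $\langle\cdot,\cdot\rangle$. The plant is
$$\dot x=Ax+Bu+w,\qquad |w(t)|\le M,$$
where all quantities except $M>0$ are complex, $B\ne0$, $a=\operatorname{Re}A\ge0$, and $w$ is measurable. Between receptions, the controller's estimate obeys $\dot{\hat x}=A\hat x+Bu$. The error $z=x-\hat x$ therefore satisfies
$$\dot z=Az+w. \tag{1}$$

Fix $J>0$ and assume $|z(0)|<J$. The $k$th packet is sent at the first time $t_s^k$ after the previous reception at which $|z|=J$. It arrives at some $t_c^k\in[t_s^k,t_s^k+\gamma]$, and the controller then adds a correction $\bar z(t_c^k)$ to $\hat x$. As in [1], clocks are synchronized and receptions are acknowledged instantly, so the sensor knows $z$.

A *policy* consists of a deterministic encoder and decoder. The encoder chooses each packet, a finite and possibly empty binary string, as a function of the entire past. The decoder chooses $\bar z$ as a function of the packets received so far and their reception times. A *realization* is a choice of initial error, disturbance, and delays.

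**Definition 1.** A policy is *admissible* for the delay bound $\gamma$ if there is $\rho_0<1$ such that, for every realization and every $k$,
$$|z(t_c^{k+})|=|z(t_c^k)-\bar z(t_c^k)|\le\rho_0J. \tag{2}$$

This is the requirement of [1, Sec. V], with $\rho_0$ left free. It keeps $z$ bounded. With $u=-K\hat x$ and $\operatorname{Re}(A-BK)<0$, the closed loop $\dot x=(A-BK)x+BKz+w$ is then input-to-state practically stable, as observed in [1]. It also excludes Zeno behavior, because
$$t_s^{k+1}-t_c^k\ge(1-\rho_0)J/(aJ+M). \tag{3}$$

Let $b_s(t)$ count the payload bits sent up to time $t$. The *information transmission rate* $R_s$ of a policy is the supremum of $\limsup_{t\to\infty}b_s(t)/t$ over all realizations. Let $R^*(\gamma)$ be the infimum of $R_s$ over admissible policies, with $\inf\emptyset=\infty$. It is nondecreasing in $\gamma$ and in $M$. For $M<aJ$, the *critical delay* is
$$\gamma_c=\sup\{\gamma\ge0:R^*(\gamma)=0\}.$$

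**Remark 1.** Our lower bounds concern this architecture: the threshold is fixed, corrections occur only at receptions, and (2) holds. They do not apply to sensors that choose their transmission times freely, as in [7], [8].

## III. Properties of the event-triggered design

We first remove the rotation and the scales from the problem.

**Lemma 1.** $R^*(\gamma)$ does not depend on $\operatorname{Im}A$. If $a>0$, the problem is equivalent to the *normalized problem* with $A=J=1$, disturbance bound $\mu=M/(aJ)$, and delay bound $a\gamma$. Rates in the original problem are $a$ times the normalized rates.

*Proof.* Multiply $z$, $w$, and $\bar z$ by $e^{-i\operatorname{Im}(A)t}$. This preserves moduli and replaces $A$ by $a$ in (1). It maps policies to policies in both directions, because the decoder knows the time of each correction. Then measure errors in units of $J$ and time in units of $1/a$. ∎

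From now on, $\epsilon=1-\mu$.

**Lemma 2.** In the normalized problem, the set reachable from $q$ in time $t$ under (1) is $\mathcal B(e^tq,\mu(e^t-1))$. Each of its points is reached along a line segment by a constant disturbance. In particular, for $0<d<1$ and $\sigma=1-e^{-t}$, the point $(1-d)e^{i\alpha}$ can reach $e^{i(\alpha+\psi)}$ at time $t$ if and only if
$$4(1-\sigma)(1-d)\sin^2(\psi/2)\le(d-\epsilon\sigma)\big((2-\epsilon)\sigma-d\big). \tag{4}$$

*Proof.* The first two claims follow from variation of constants, which gives $z(t)=q+(e^t-1)(q+w)$ for constant $w$. The last condition is $|(1-\sigma)e^{i\psi}-(1-d)|\le\mu\sigma$. Squaring gives (4), whose right side equals $\mu^2\sigma^2-(\sigma-d)^2$. ∎

Our necessary conditions use the following lemma. A *starting point* is a realization with $z(0)=0$, stopped at time zero or just after a reception.

**Lemma 3.** Fix an admissible policy. If every starting point has a continuation in which a nonempty packet is sent and received within time $T$, then $R_s\ge1/T$.

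*Proof.* Concatenate these continuations. By (3), this defines a realization for all time. It satisfies $b_s(NT)\ge N$ for every $N$. ∎

To find such continuations, we follow several that give the controller the same observations. This is the usual viewpoint of set-membership estimation [10]. If two of them trigger simultaneously at antipodal points, and both delays are zero, then one of the two packets is nonempty. Indeed, no single correction puts both points in the open disc of radius $J$.

## IV. Sufficient and necessary conditions on the transmission rate

### A. Sufficient information transmission rate

#### 1) Design of the decoding policy

Consider the normalized problem with $\mu<1$. The controller maintains an arc known to contain $z(t_s^k)$. Its correction moves this arc just inside the circle and tilts it, so that points of larger phase lie deeper and tend to trigger later. The next reception time then carries information about the phase.

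Fix $0<\kappa<\kappa'<1/27$ and choose $\beta$ with
$$\tfrac13+6\kappa'<\beta<\tfrac59. \tag{5}$$
Set
$$L_*=\arccos\tfrac35,\qquad \delta=\tfrac{\epsilon}{3},\qquad h=\tfrac{\delta^2}{2}+2\kappa'\epsilon^2,\qquad \lambda=3-\sqrt\epsilon .$$
The first packet has three bits. It identifies a multiple $\varphi_1$ of $\pi/4$ such that the phase of $z(t_s^1)$ lies in $[\varphi_1,\varphi_1+\pi/4]$. All later packets are empty, and the decoder uses
$$\bar z(t_c^k)=(h+i\delta)e^{i\varphi_k},\qquad
\varphi_{k+1}=\varphi_k+\lambda\big(1-e^{-(t_c^{k+1}-t_c^k)}\big)-\beta\epsilon. \tag{6}$$
Thus the decoder is a phase-locked loop driven by the inter-reception times.

#### 2) Sufficient delay bound and packet size

**Theorem 1.** Let $a>0$. For every $\kappa\in(0,1/27)$ there is $\epsilon_0\in(0,1)$ such that the policy (6) is admissible whenever
$$0<1-\mu\le\epsilon_0\quad\text{and}\quad a\gamma\le\kappa(1-\mu)^2.$$
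Moreover, there is an absolute constant $\kappa_0>0$ such that, whenever $M<aJ$ and $a\gamma\le\kappa_0(1-\mu)^2$, some admissible policy sends at most three bits in total.

*Proof.* We work in the normalized problem with $\epsilon$ small. Implied constants depend only on $\kappa,\kappa',\beta$. We show by induction that the phase of $z(t_s^k)$ lies in $[\varphi_k,\varphi_k+L_*]$, and verify (2) along the way. The case $k=1$ holds because $\pi/4<L_*$.

Rotate so that $\varphi_k=0$, and write $z(t_s^k)=e^{is}$ with $0\le s\le L_*$. By Lemma 2, $z(t_c^k)=e^{is}(1+v)$, where $|v|=O(\epsilon^2)$ and $0\le\operatorname{Re}v\le2(e^\gamma-1)$. Write
$$z(t_c^{k+})=e^{is}(1+v)-h-i\delta=(1-d)e^{i\alpha}.$$
Expanding the squared modulus and the argument gives
$$d-\tfrac{d^2}{2}=\delta\sin s+h\cos s-\tfrac{\delta^2}{2}-\operatorname{Re}v+O(\epsilon^3),\qquad
\alpha=s-\delta\cos s+O(\epsilon^2).$$
Since $\delta\sin s+h\cos s\ge h$, we have $d\ge(\kappa'-\kappa)\epsilon^2$. This proves (2) with a uniform $\rho_0<1$. We also obtain
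$$d=\delta\sin s+O(\epsilon^2)\le\epsilon/3,\qquad d\le\delta'(s+6\kappa'\epsilon), \tag{7}$$
for some $\delta'=(1+O(\epsilon))\delta$.

Suppose the next trigger occurs a time $t$ after $t_c^k$, at phase $\alpha+\psi$ with $|\psi|\le\pi$. Put $\sigma=1-e^{-t}$. By (4), $\sigma\le d/\epsilon\le1/3$ and $\psi^2=O(\epsilon)$. Therefore
$$(1-\sigma)\psi^2\le(1+O(\epsilon))(d-\epsilon\sigma)\big((2-\epsilon)\sigma-d\big). \tag{8}$$

We first bound the new phase from below. From (8), $\psi^2\le4\sigma(d-\epsilon\sigma)$. The arithmetic-geometric mean inequality and (7) give
$$|\psi|\le\frac{d-\epsilon\sigma}{\delta'}+\delta'\sigma\le s+6\kappa'\epsilon-\lambda\sigma,$$
because $\epsilon/\delta'-\delta'=3-O(\epsilon)\ge\lambda$. Hence
$$\alpha+\psi\ge\lambda\sigma-\big(\tfrac13+6\kappa'\big)\epsilon-O(\epsilon^2). \tag{9}$$

For the upper bound, the right side of (8) is at most $(1+O(\epsilon))(\sigma^2-(d-\sigma)^2)$. In particular, $|\psi|\le\frac32\sigma$. If $\sigma\le\epsilon$, the Cauchy–Schwarz inequality gives
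$$|\psi|\le\sqrt{\sigma^2-(d-\sigma)^2}+O(\epsilon^2)\le\tfrac53\sigma-\tfrac43(d-\sigma)+O(\epsilon^2).$$
If $\sigma>\epsilon$, then $\frac43d\le\frac12\sigma$, so $|\psi|\le2\sigma-\frac43d$. In both cases, $|\psi|\le\lambda\sigma-\frac43d+O(\epsilon^{3/2})$. The function $s-\delta(\cos s+\frac43\sin s)$ is increasing and equals $L_*-\frac59\epsilon$ at $s=L_*$. Using (7), we conclude that
$$\alpha+\psi\le\lambda\sigma+L_*-\tfrac59\epsilon+O(\epsilon^{3/2}). \tag{10}$$

The next delay is $O(\epsilon^2)$, so (6) gives $\varphi_{k+1}=\lambda\sigma-\beta\epsilon+O(\epsilon^2)$. Together, (5), (9), and (10) complete the induction.

For the last claim, fix one $\kappa$ and put $\kappa_0=\kappa\epsilon_0^2$. If $1-\mu>\epsilon_0$, use the policy designed for the larger disturbance bound $1-\epsilon_0$. ∎

**Remark 2.** Empty packets still use the channel. In the proof, the offset $s\in[0,L_*]$ increases in each round by at least $(\beta-\frac13-o(1))\epsilon-\frac92\sigma$. Summing over rounds and using $\sigma\le t$ shows that the long-run triggering rate of (6) is $O(a/(1-\mu))$.

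For stronger disturbances, we use phase quantization as in [1].

**Proposition 1.** If $M\ge aJ$ and $\gamma\le J/(200M)$, then $R^*(\gamma)\le10M/J$.

*Proof.* By Lemma 1, take $A=a$. Every packet uses three bits to identify an arc of angle $\pi/4$ containing $z(t_s)$, and $\bar z$ is the midpoint of its chord. The error after the correction is at most
$$J\sin(\pi/8)+(aJ+M)\gamma e^{a\gamma}<0.4J.$$
By (3), transmissions are at least $0.3J/M$ apart. ∎

### B. Necessary information transmission rate

#### 1) Necessary rate for strong disturbances

**Theorem 2.** If $M\ge aJ$, then for every $\gamma\ge0$,
$$R^*(\gamma)\ge\max\left\{\frac{a}{\ln9},\ \sqrt{\frac{(M/J)^2-a^2}{2}}\right\}\ge\frac{M}{3J}. \tag{11}$$

*Proof.* Take $J=1$ and $A=a$, and set all delays to zero. Fix an admissible policy and a starting point.

We begin with the second term, assuming $M>a$. Let
$$T=\sqrt{2/(M^2-a^2)},\qquad F=\int_0^Te^{as}\,ds\ge Te^{aT/2}.$$
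Let $q$ be the current error and $p$ a unit vector orthogonal to it. Then
$$|\pm p-e^{aT}q|^2\le1+e^{2aT}=a^2F^2+2e^{aT}\le M^2F^2.$$
So constant disturbances take $q$ to $p$ and to $-p$ in time $T$. Both paths are line segments, so neither triggers earlier. One of the two packets is nonempty, and Lemma 3 gives $R_s\ge1/T$.

For the first term, let $a>0$, normalize, and use only disturbances with $|w|\le1$. Under a constant unit disturbance $w$, an error $q$ with $|q|<1$ moves to $q+E(q+w)$, where $E=e^t-1$. The quadratic equation $|q+E(q+w)|^2=1$ has the root $E=-1$. Its other root shows that the trigger occurs at
$$E=(1-|q|^2)/|q+w|^2. \tag{12}$$

We follow two continuations, initially identical, through a sequence of rounds. At the start of a round, let their errors be $q,q'$, with $|q|\le|q'|<1$. Put $D=|q-q'|$ and $H=1-|q|^2$. We construct two continuations that trigger after the same time $t$, at a mutual distance $D'$ satisfying
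$$D'\ge D+\tfrac12E(1+D),\qquad E=e^t-1. \tag{13}$$

Suppose first that $H\ge D$. Discard $q'$ and continue $q$ with the two unit disturbances $w_\pm$ satisfying $\langle w_\pm,q\rangle=-|q|^2/2$. If $q=0$, take any two opposite unit vectors. Then $|q+w_\pm|=1$, so both trigger at $E=H$ by (12). Since $H\le1$,
$$D'=H\sqrt{3+H}\ge\tfrac12H(3+H)=H+\tfrac12E(1+H),$$
which implies (13).

Suppose next that $H<D$. Put $p'=q'/|q'|$ and $D_1=|q-p'|\ge D$. Continue $q$ with $w=(q-p')/D_1$, and let $p=q+E(q+w)$ be its triggering point. The identity $|q-D_1w|=1$ gives
$$\langle q,w\rangle=\frac{D_1^2-H}{2D_1}\ge\frac{D-1}{2}.$$
Continue $q'$ with the constant disturbance $\eta p'$, where $\eta=(1-(1+E)|q'|)/E$, so that it triggers at $p'$ at the same time. This disturbance is allowed: $\eta>-1$ because $|q'|<1$, and $\eta\le1$ because $1=|p|\le(1+E)|q'|+E$. Now
$$D'\ge\langle p-p',w\rangle=D_1+E\big(1+\langle q,w\rangle\big),$$
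which again implies (13).

If both packets are empty, the decoder applies the same correction to both errors, and the next round starts at distance $D'$. By (13),
$$1+D'\ge(1+D)(1+E/2)\ge(1+D)e^{t/2}.$$
Since $D'\le2$, the completed rounds always have total duration at most $2\ln3$. By (3), there can be only finitely many of them. Hence some continuation delivers a nonempty packet within time $\ln9$, and Lemma 3 gives the first term.

Finally, if $R$ denotes the maximum in (11), then $(M/J)^2\le(2+\ln^29)R^2\le9R^2$. ∎

**Remark 3.** The packet size in [1, Thm. 4] equals zero for small $\gamma$, whatever the value of $M/J$, and [1] infers that timing alone then suffices. However, the construction behind that formula needs packets long enough to hold the phase bits. Theorem 2 shows that no other admissible policy attains rate zero when $M\ge aJ$. For example, [1] considers $A=1+i$, $M=0.1$, and a threshold tending to $0.002$ as $\gamma\to0$. In this limit, (11) exceeds $35$ bits per second, whereas the entropy rate is $2.885$ bits per second.

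#### 2) Upper bound on the critical delay

We now show that the constant $1/27$ in Theorem 1 cannot be improved. In the normalized problem, let $\gamma=\kappa\epsilon^2$ and define
$$b=\mu(e^\gamma-1),\qquad r=1+b,\qquad r_0=re^{-\gamma}=1-\epsilon(1-e^{-\gamma}).$$
A *band of length* $L$ is a set of the form
$$\bigcup_{s\in[s_1,s_2]}\mathcal B(q(s),b),\qquad q(s)=re^{is}-c,\quad s_2-s_1=L,\quad c\in\mathbb C.$$
Bands describe the uncertainty created by the delay. The next lemma, proved in the Appendix, shows that the disturbance can lengthen a band placed anywhere near the threshold.

**Lemma 4.** Fix $\kappa>1/27$ and let $\epsilon>0$ be small enough. Suppose a band of length $L\le\pi$ satisfies $\mu\le|q(s)|\le1-b$ for all $s$. Then there are a time $t\le1$ and an arc of angle $L+\epsilon^2$ on the circle $|z|=r_0$, every point of which can be reached from the band at time $t$ without a trigger.

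**Theorem 3.** Let $a>0$. For every $\kappa>1/27$ there is $\epsilon_1>0$ such that $R^*(\gamma)>0$ whenever $0<1-\mu\le\epsilon_1$ and $a\gamma\ge\kappa(1-\mu)^2$. Consequently,
$$\lim_{\mu\uparrow1}\frac{a\gamma_c}{(1-\mu)^2}=\frac1{27}. \tag{14}$$

*Proof.* Normalize. By monotonicity, we may take $\gamma=\kappa\epsilon^2$. Fix an admissible policy and a starting point. We follow a family of continuations with common reception times, and stop as soon as one of them delivers a nonempty packet. Until then, all of them receive the same corrections.

We use the delay as follows. Suppose a continuation has error $y$, with $r_0\le|y|<1$, and no packet in transit. Apply every constant disturbance for time $\gamma$. The resulting errors fill $\mathcal B(e^\gamma y,b)$, which lies outside the open unit disc. All these continuations have therefore triggered, and we deliver all their packets at the end of this interval. Applied to an arc of angle $L$ on $|z|=r_0$, this step produces a band of length $L$, which remains a band after the correction.

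Initially, push the error radially outward until its modulus is at least $r_0$. This takes time at most $1/\mu$. The step above then produces a band of length zero.

Now suppose the errors of the family contain a band of length $L$ just after a correction. Admissibility gives $|q(s)|\le1-b$. It also gives $L<\pi$, since otherwise the band has diameter greater than two.

If $|q(s)|<\mu$ for some $s$, then one error has modulus at most $\mu-b$. A radial disturbance brings it to the origin within time $1/b$. From there, the disturbances $\pm\mu$ trigger simultaneously at $\pm1$ within time $1/\mu$, which forces a nonempty packet.

Otherwise, Lemma 4 and the delay step produce a band of length $L+\epsilon^2$ within time $1+\gamma$. This can happen at most $1+\pi/\epsilon^2$ times.

A nonempty packet is thus forced within a time independent of the policy and the starting point. Lemma 3 gives $R^*(\gamma)>0$. Combining this with Theorem 1 proves (14). ∎

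To compare the conditions, consider first zero delay. The optimal rate is zero for $M<aJ$ and lies between $M/(3J)$ and $10M/J$ for $M\ge aJ$. It jumps by at least $a/\ln9$ at $M=aJ$. Next, fix $a,M>0$ and regard $J$ as a design parameter. By Theorems 1–3, the infimum of the thresholds for which $R^*(\gamma)=0$ is
$$\frac Ma\Big(1+(1+o(1))\sqrt{27a\gamma}\Big)\qquad\text{as }\gamma\to0.$$

**Remark 4.** Real scalar plants behave differently in both respects. For $\mu<1$, a trigger at $J$ gives $z(t_c)/J\in[1,1+(1+\mu)(e^{A\gamma}-1)]$, cf. [1, Lem. 4]. If $A\gamma<\ln(2/(1+\mu))$, this interval can be moved into $(\mu,1)$, where the sign cannot change. So one bit in total suffices for delays of order $1-\mu$, compared with $(1-\mu)^2$ in (14).

For $\mu>1$ and zero delay, reset the error to $\pm\rho_0J$, keeping its sign, and send a bit only when the sign has changed. Letting $\rho_0\uparrow1$ bounds the optimal rate by $A/\ln\frac{\mu+1}{\mu-1}$. This tends to zero as $\mu\downarrow1$, so there is no jump.

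## V. Extension to vector linear systems

Let $x\in\mathbb R^n$ with $n\ge2$, let $(A,B)$ be stabilizable, and suppose $A$ is not Hurwitz. The disturbance takes values in a compact convex set $W=-W$ with nonempty interior and support function $S_W(p)=\max_{w\in W}\langle p,w\rangle$. The trigger and (2) use the Euclidean norm, which covers all ellipsoidal thresholds after a change of coordinates. Lemma 3 holds unchanged, since (2) still bounds the inter-event times from below.

**Theorem 4.** Under these assumptions, an admissible policy with $R_s=0$ exists for some $\gamma\ge0$ if and only if
$$\langle p,Ap\rangle>S_W(p)\quad\text{for some }p\text{ with }\|p\|=J. \tag{15}$$
In that case, for some $\gamma>0$, there is an admissible policy in which only the first packet is nonempty. When $W$ is the ball of radius $M$, condition (15) reads
$$M<J\,\lambda_{\max}\big((A+A^{\mathsf T})/2\big).$$

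*Proof.* Scale so that $J=1$. Suppose first that (15) fails, and fix an admissible policy. From any starting point, let
$$\dot z\in Az+\operatorname*{arg\,min}_{w\in W}\langle z,w\rangle .$$
The right side is upper semicontinuous with nonempty compact convex values, so a solution exists [11, Ch. 2]. Writing $z=\varrho p$ with $\|p\|=1$ and $0<\varrho\le\rho_0$, we have
$$\dot\varrho=\varrho\langle p,Ap\rangle-S_W(p)\le-(1-\rho_0)\min_{\|p'\|=1}S_W(p')<0.$$
Thus the error reaches the origin in uniformly bounded time without triggering. Since $A$ is not Hurwitz and $W$ contains a ball about the origin, some disturbance takes the origin to the unit sphere in finite time. This disturbance and its negative trigger simultaneously at antipodal points. Lemma 3 gives $R_s>0$.

Now suppose (15) holds, and choose orthonormal coordinates with $p=e_n$. Put $d(z)=(1-\|z\|^2)/2$. There are constants $0<v<V$ such that $-V\le\dot d\le-v$ and $\|\dot z\|\le V$ near $e_n$, for every disturbance. Take $\delta$ small and $\gamma=\delta^4$. An error within $O(\delta)$ of $e_n$, with $0<d=O(\delta^3)$, then triggers after a time in $[d/V,d/v]$ and moves by $O(\delta^3)$ meanwhile.

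The first packet describes $z(t_s^1)$ to within $\delta^4$. The decoder moves the error to $(1-\delta^3)e_n+O(\delta^4)$, so $z(t_s^2)=e_n+O(\delta^3)$. From then on, it maintains the following knowledge about $y=z(t_s^k)$: we have $y_n>0$, and each $y_j$ with $j<n$ lies in a known interval $Q_j$ of length at most $\delta^2$ and midpoint in $[-2\delta,2\delta]$.

At successive receptions, the decoder selects $j=1,\dots,n-1$ cyclically. Assume the midpoint of $Q_j$ is nonnegative, reflecting this coordinate otherwise, and let $l$ be its left endpoint. The correction is
$$\bar z=\delta e_j+\big(\tfrac12\delta^2-\delta l+\delta^{7/2}\big)e_n.$$
Since $y_n=1-O(\delta^2)$ and the delay moves the error by $O(\delta^4)$,
$$d\big(z(t_c^{k+})\big)=\delta(y_j-l)+\delta^{7/2}+O(\delta^4).$$
This quantity is $O(\delta^3)$ and at least $\delta^{7/2}/2$, so (2) holds.

Let $\hat t$ be the next inter-reception time. Then $y_j-l$ lies in $[0,\delta^2]$ and within $o(\delta^2)$ of $[v\hat t/\delta,V\hat t/\delta]$. Whatever the value of $\hat t$, this confines it to an interval of length at most $(1-v/V+o(1))\delta^2$. The first $n-1$ coordinates of the next triggering point are those of $y-\delta e_j$, up to $O(\delta^3)$.

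Each interval is therefore shortened to at most $(1-v/V+o(1))\delta^2$ once per cycle, and grows by only $O(\delta^3)$ in between. In each cycle, its midpoint moves by $\delta$ in the direction of zero and by $O(\delta^2)$ otherwise. The stated knowledge is maintained for small $\delta$, with no further payload. ∎

**Remark 5.** The quantity $\lambda_{\max}((A+A^{\mathsf T})/2)$ is the logarithmic norm of $A$, and the entropy rate does not determine it. Take Euclidean thresholds and disturbance bounds. The double integrator $A=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$ admits zero rate for small delays when $J>2M$. The oscillator $A=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ needs a positive rate for every $J$. Both plants have zero entropy rate.

## VI. Conclusions

We have determined when timing can replace payload at small delay in the fixed-threshold architecture of [1]. For complex plants, this happens exactly when $M<J\operatorname{Re}A$. At this boundary the optimal zero-delay rate is discontinuous, and the critical delay vanishes quadratically with constant $1/27$. The exact rate above the boundary, which we have found only up to an absolute factor for small delays, and the exact critical delay far below it remain open.

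## Appendix: Proof of Lemma 4

Suppose the lemma fails for a sequence of bands with $\epsilon\to0$. We pass to subsequences so that all bounded quantities used below converge. We write $f\gtrsim g$ when $\liminf f/g>0$.

Rotate so that $c\ge0$. Then $|q(s)|^2=r^2+c^2-2rc\cos s$. Since $|q(s)|<r$, we have $c>0$ and may take $[s_1,s_2]\subset(-\pi/2,\pi/2)$. After a reflection, assume $s_1\le-|s_2|$.

Write the point of $\mathcal B(q(s),b)$ nearest the origin as $r_0(1-d(s))e^{i\alpha(s)}$, with $\alpha$ continuous. Since $b=(\kappa+o(1))\epsilon^2$ and $r_0=1-O(\epsilon^3)$, we have $d=1-|q|+b+O(\epsilon^3)$. Hence
$$(2\kappa-o(1))\epsilon^2\le d(s)\le(1+o(1))\epsilon. \tag{16}$$
Subtracting squared moduli gives
$$d(s)-d(s')=(1+O(\epsilon))\,c\,(\cos s-\cos s'). \tag{17}$$
Thus $d$ decreases with $|s|$ and is smallest at $s_1$. Let $m=\lim\max_s d(s)/\epsilon\in[0,1]$ and $L_0=\lim L$.

We choose the time $t$ by $1-e^{-t}=\tau\epsilon$, where $\tau>m/2$ is a constant selected below. The set $I=\{s\in[s_1,s_2]:d(s)\ge\tau\epsilon^2\}$ is an interval. For $s\in I$, put
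$$\Psi(s)=\sqrt{\big(d(s)-\tau\epsilon^2\big)\big((2-\epsilon)\tau\epsilon-d(s)\big)}.$$
Apply Lemma 2 scaled by $r_0$, using only disturbances bounded by $r_0\mu$. Every phase within $\Psi(s)$ of $\alpha(s)$ is reached on $|z|=r_0$ at time $t$, along a segment inside the open unit disc. By continuity, these phases form an interval as $s$ ranges over $I$. To obtain a contradiction, it suffices to find $\tau$ and $s,s'\in I$ such that
$$G:=|\alpha(s')-\alpha(s)|+\Psi(s)+\Psi(s')-L\gtrsim\epsilon^{3/2}. \tag{18}$$
We will twice use the inequality
$$y/2-y^2\le1/16<2\kappa\qquad\text{for all real }y. \tag{19}$$

**Case 1: $L_0>0$.** The cosine varies by at least $1-\cos(L/2)$ on $[s_1,s_2]$. By (16) and (17), $c/\epsilon$ tends to a finite limit $\chi$. Expanding $q(s)=e^{is}(r-ce^{-is})$ gives
$$\alpha(s)=s+c\sin s+O(\epsilon^2),\qquad d(s)=c\cos s+O(\epsilon^2). \tag{20}$$
In particular, $\alpha(s_2)-\alpha(s_1)\ge L-O(\epsilon^2)$.

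If $\chi=0$, then $m=0$, and we take $\tau=\kappa$. If $\chi>0$ and $\lim s_1>-\pi/2$, then $d(s_1)\gtrsim\epsilon$, and we take $\tau=1$. In both situations, $I=[s_1,s_2]$ and $\Psi(s_2)\gtrsim\epsilon^{3/2}$, so (18) holds.

It remains to treat $\chi>0$ and $s_1\to-\pi/2$. Take $s=s_1+\xi\epsilon$, where the constant $\xi\ge0$ satisfies
$$\chi\xi>\tau-2\kappa. \tag{21}$$
By (16) and (17), $s\in I$. If $L_0<\pi$, then $d(s_2)/\epsilon\to\chi\sin L_0>0$. We may then take $s'=s_2$, and (20) gives
$$G/\epsilon\ge\chi(1-\cos L_0)+\Psi(s_2)/\epsilon-\xi-o(1). \tag{22}$$

Suppose $L_0\le\pi/2$. Then $m=\chi\sin L_0$. Choose $\tau=m(1+\chi^2)/2$, so that $\Psi(s_2)/\epsilon\to m\chi$. Some $\xi\ge0$ satisfies (21) and makes the right side of (22) tend to a positive limit, provided
$$2\kappa>\tfrac12\chi(1-\chi^2)\sin L_0+\chi^2\cos L_0-\chi^2.$$
The right side is nonpositive for $\chi\ge1$. For $\chi<1$, the Cauchy–Schwarz inequality bounds it by
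$$\tfrac12\chi(1+\chi^2)-\chi^2=\tfrac12\chi(1-\chi)^2\le\tfrac2{27}<2\kappa.$$

Suppose $L_0>\pi/2$. Then $m=\chi$. By (19), we can choose $\tau\in(\chi/2,2\kappa+\chi^2)$, and then $\xi\in[0,\chi)$ satisfying (21). If $L_0<\pi$, (22) gives $\liminf G/\epsilon\ge\chi-\xi>0$. If $L_0=\pi$, take $s'=s_2-\xi\epsilon$, which lies in $I$ for the same reason as $s$. Then (20) gives $\liminf G/\epsilon\ge2(\chi-\xi)>0$.

**Case 2: $L_0=0$.** The triangle inequality gives
$$2\sin\frac{|s'-s|}{2}\le|q(s')-q(s)|\le|d(s')-d(s)|+2\left|\sin\frac{\alpha(s')-\alpha(s)}{2}\right|.$$
Since $|s'-s|$ is small, it follows that
$$|\alpha(s')-\alpha(s)|\ge|s'-s|-2|d(s')-d(s)|. \tag{23}$$
Let $m_2=\lim d(s_2)/\epsilon\le m$. There are three possibilities.

*(a) $m=0$.* Take $\tau=\kappa$, $s=s_1$, and $s'=s_2$. By (16), both points lie in $I$ and $\Psi(s_2)\gtrsim\sqrt{\epsilon d(s_2)}$. Since $d(s_2)=o(\epsilon)$, (23) gives
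$$G\ge\Psi(s_2)-2d(s_2)\gtrsim\sqrt{\epsilon d(s_2)}\gtrsim\epsilon^{3/2}.$$

*(b) $m_2>0$.* Take $\tau=5$ and $s'=s_2$, and let $s$ be the left endpoint of $I$. If $s>s_1$, then $d(s)=5\epsilon^2$, and concavity of the cosine together with (17) gives
$$\frac{s-s_1}{L}\le(1+o(1))\frac{d(s)-d(s_1)}{d(s_2)-d(s_1)}=O(\epsilon).$$
In either event, $s-s_1=o(\epsilon)$ and $d(s)\le d(s_2)$. By (23) and $m_2\le1$,
$$\liminf G/\epsilon\ge\sqrt{m_2(10-m_2)}-2m_2\ge m_2>0.$$

*(c) $m_2=0<m$.* The maximum of $d$ is interior, so it occurs at $0\in(s_1,s_2)$. By (17), $c(1-\cos s_j)/\epsilon\to m$ for $j=1,2$. As $s_j\to0$, this forces $c/\epsilon\to\infty$. Since $|r-c|=|q(0)|\in[\mu,1]$, we conclude that $c\to2$ and $s_j^2/\epsilon\to m$.

Using (19), choose $\tau\in(m/2,2\kappa+m^2)$. Take
$$s=s_1+(m\epsilon)^{3/2},\qquad s'=s_2-(m\epsilon)^{3/2}.$$
By (16) and (17), at both points $d=o(\epsilon)$ and $d\ge(2\kappa+2m^2-o(1))\epsilon^2$. Both points therefore lie in $I$. At each of them $\Psi\gtrsim\sqrt{\epsilon d}$, so $d=o(\Psi)$, and
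$$\liminf\Psi^2/\epsilon^3\ge2\tau(2\kappa+2m^2-\tau)>m^3.$$
Hence (23) gives
$$G\ge(1-o(1))\big(\Psi(s)+\Psi(s')\big)-2(m\epsilon)^{3/2}\gtrsim\epsilon^{3/2}.$$

This proves (18) in every case, and the lemma follows. ∎
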